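\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{The Exact Coherence Threshold and the Error Floor\\ of Maximum Likelihood Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood matching pursuit (MLMP) decodes sparse regression codes on non-coherent SIMO channels by successive combining. For $K$ sections and mutual coherence $\mu$, its fixed-weight version was claimed to recover every noiseless message whenever the load $r=2K\mu/(1+\mu)$ is at most one. We show that for complex dictionaries this fails at loads strictly below one, for every $K\geq3$. The largest threshold valid for all $K$ is
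\[
r_\star=1-\sqrt2+\sqrt{2\sqrt2-1}=0.9379\ldots
\]
The version with maximum likelihood (ML) weights has the same threshold as $K\to\infty$, for every fixed nonzero channel. For each load in $(r_\star,1)$ and large $K$, we construct codes with two columns per section on which successive cancellation recovers every noiseless message and MLMP recovers an exponentially small fraction, with any number of parallel paths. For the standard mutually unbiased bases of length $N=2^m\geq16$, we prove that the claimed guarantee does hold. On these dictionaries, however, the ML weights cause an error floor in Rayleigh fading when $3\leq K\leq\sqrt N/2$ and the sections are unions of bases. With $D$ antennas and fixed $K$, the floor has exact order $N^{-3D/2}$.
\end{abstract}

\begin{IEEEkeywords}
Sparse regression codes, non-coherent detection, greedy algorithm, mutual coherence, error floor
\end{IEEEkeywords}

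\section{Introduction}
\IEEEPARstart{S}{hort} packets leave little room for pilot symbols, so low-latency links benefit from codes that can be decoded without a channel estimate. An unmodulated sparse regression code (SPARC) is suited to this purpose. Its message is a choice of columns from a dictionary, and flat fading scales all the chosen columns by the same coefficient.

Kancharana, Sinha and Kannu \cite{KSK} proposed maximum likelihood matching pursuit (MLMP) for such codes on single-input multiple-output (SIMO) channels. Most greedy decoders subtract the columns they have found. MLMP keeps them, and scores each candidate by a non-coherent metric of the enlarged partial codeword. This rule is called \emph{successive combining}, and it outperforms successive cancellation in the simulations of \cite{KSK}. In this paper, we determine the best coherence guarantee that the rule admits, show that parallel paths do not improve it, and study the block error rate (BLER) as the noise vanishes.

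\subsection{Existing literature on greedy decoding of SPARCs}
SPARCs with random dictionaries achieve the capacity of the Gaussian channel \cite{JB,RGV}. For short block lengths, Sinha and Kannu \cite{SK} used deterministic dictionaries, including mutually unbiased bases (MUBs) \cite{WF}, and gave a coherence guarantee for a coherent greedy decoder. Schemes for unknown fading channels are studied in \cite{JKS,KSK,FCC,PPP}. MLMP was extended to several users in \cite{SKK}, where it is evaluated by simulation.

The benchmark for coherence guarantees is $K<(1+\mu)/(2\mu)$. Under this condition, orthogonal matching pursuit (OMP) recovers every $K$-sparse vector \cite{Tropp}. Examples built from a regular simplex show that the condition is sharp \cite{CWX}, and similar examples settle the case in which some columns are already known \cite{HSIG}. Kerdock dictionaries serve as extremal examples for coherence bounds in \cite{AGNR}. A tree search over greedy choices was introduced in \cite{KWS}.

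To our knowledge, the only recovery guarantee stated for MLMP with $K>1$ is \cite[Theorem~1]{KSK}. It asserts noiseless recovery for $K\leq(1+\mu)/(2\mu)$ when the weights in the metric are fixed at $\beta=1$, $\gamma=0$. Its proof writes the correlation between the codeword and the partial codeword as $\alpha+j\zeta$, and its last step needs $|\alpha+1+j\zeta|-|\alpha+j\zeta|\geq1$. This holds only when $\zeta=0$. We show that the gap cannot be repaired for general complex dictionaries. Correct decisions can rotate the accumulated correlation until a wrong column is better aligned with it than any remaining correct column.

Our main example starts from the simplex of \cite{CWX,HSIG}. The new ingredient is a choice of three column phases. These phases are invisible to OMP, but they steer successive combining.

\subsection{Our contribution}
Let $r=2K\mu/(1+\mu)$, so that the condition in \cite{KSK} reads $r\leq1$.
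\begin{itemize}
\item We prove that noiseless MLMP with fixed weights recovers every message if $r<r_\star=0.9379\ldots$, and that $r_\star$ cannot be increased. With ML weights and a fixed nonzero channel, the threshold as $K\to\infty$ is also $r_\star$. The successive cancellation decoder of \cite{KSK} has threshold $1$, which no decoder can exceed.
\item For every load in $(r_\star,1)$ and large $K$, we construct a code on which MLMP fails for all but an exponentially small fraction of the messages. It still fails with any number of parallel paths, and with a tree search that follows a small constant times $K$ branches at every iteration. Some messages also fail on $N\times N^2$ MUB dictionaries whose bases are suitably rephased.
\item We prove the claimed guarantee for the standard MUB dictionaries of length $N=2^m\geq16$. For odd $m$, we extend its range from about $0.5\sqrt N$ to about $0.54\sqrt N$.
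\item On these dictionaries, with $3\leq K\leq\sqrt N/2$ and sections that are unions of bases, we show that ML weights give an error floor, of exact order $N^{-3D/2}$ for fixed $K$. Fixed weights give diversity order at least $D$ on the same codes.
\end{itemize}
These results concern worst-case dictionaries and the limit of vanishing noise. They do not contradict the simulations in \cite{KSK}.

\subsection{Outline of the paper}
Section~\ref{sec:back} describes the codes and decoders. Section~\ref{sec:thr} gives the recovery thresholds, and Section~\ref{sec:floor} gives the error floor. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\subsection{Notations}
Vectors and matrices are in bold, $j=\sqrt{-1}$, $[K]=\{1,\dots,K\}$ and $\ip{\bx}{\by}=\by^*\bx$. Logarithms are natural. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Background/Preliminaries}\label{sec:back}

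\subsection{SPARC encoding and channel}
The dictionary has $L$ unit-norm columns in $\mathbb C^N$, partitioned into $K\geq2$ sections. Its mutual coherence is $\mu=\max_{\ba\neq\ba'}|\ip{\ba}{\ba'}|>0$. A message selects one \emph{active} column in each section, and the codeword $\bs$ is their sum. Antenna $i\in[D]$ receives
\[
\by_i=h_i\bs+\mbf v_i,
\]
where $h_i\sim\mathcal{CN}(0,\sigma_h^2)$ and $\mbf v_i\sim\mathcal{CN}(0,\sigma_v^2\mathbb I_N)$ are independent. We write $\bh=(h_1,\dots,h_D)$. The \emph{load} $r$ and its half $\kappa$ are
\[
r=\frac{2K\mu}{1+\mu},\qquad \kappa=\frac r2 .
\]
In the noiseless analysis, it is convenient to divide every column by $\sqrt{1+\mu}$. After this rescaling,
\begin{equation}\label{eq:gram}
\ip{\ba}{\ba'}=1_{\{\ba=\ba'\}}+\frac{\kappa}{K}F_{\ba\ba'},\qquad |F_{\ba\ba'}|\leq1,\quad F_{\ba\ba}=-1,
\end{equation}
with $F$ Hermitian. The correlations $w_\ba=\ip{\bs}{\ba}$ then satisfy
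\begin{equation}\label{eq:w}
|w_\ba-1|\leq\kappa\ \text{ if $\ba$ is active},\qquad |w_\ba|\leq\kappa\ \text{ otherwise}.
\end{equation}
The following facts are standard; compare \cite{Tropp,CWX}.

\begin{lemma}\label{lem:basic}
If $r<1$, the active columns are the $K$ columns with the largest $|w_\ba|$, so different messages never have proportional codewords. For every $K$, there is a code with $r=1$ in which two messages have the same codeword.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:w}, since $1-\kappa>\kappa$. For the second, take unit vectors $\mbf z_1,\dots,\mbf z_{2K}$ with pairwise inner products $-1/(2K-1)$. Their sum is zero. Let section $l$ be $\{\mbf z_l,-\mbf z_{K+l}\}$. Choosing all the first columns or all the second columns gives the same codeword.
\end{proof}

\subsection{MUB matrices}
The dictionaries of \cite{WF} consist of $N$ orthonormal bases. Columns of different bases have inner products of modulus $\mu=N^{-1/2}$. For an odd prime power $N$, the columns are
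\begin{equation}\label{eq:odd}
\ba_{\rho,d}(x)=N^{-1/2}\psi(\rho x^2+dx),\qquad \rho,d,x\in\mathbb F_N,
\end{equation}
where $\psi$ is the canonical additive character and $\rho$ labels the basis. For $N=2^m$, they are
\begin{equation}\label{eq:even}
\ba_{\mbf B,\mbf d}(\bx)=N^{-1/2}j^{\,\bx^T\mbf B\bx+2\mbf d^T\bx},\qquad \mbf d,\bx\in\{0,1\}^m,
\end{equation}
where the bases are labelled by suitable symmetric integer matrices $\mbf B$. For columns of \eqref{eq:even} from different bases, $N\ip{\ba}{\ba'}$ is a Gaussian integer of norm $2^m$, hence a unit times $(1+j)^m$. Therefore
\begin{equation}\label{eq:alph}
\ip{\ba}{\ba'}\in
\begin{cases}
\mu'\{\pm1,\pm j\},\quad \mu'=\mu, & m\text{ even},\\
\mu'\{\pm1\pm j\},\quad \mu'=\mu/\sqrt2, & m\text{ odd}.
\end{cases}
\end{equation}

\subsection{The decoders}
All three decoders below are from \cite{KSK}. Let $\bt$ be the sum of the columns chosen so far. A column is \emph{admissible} if its section has not yet been used. In iteration $k$, MLMP adds the admissible $\ba$ that maximises a metric of $\bx=\bt+\ba$. With \emph{fixed weights}, the metric is $\sum_i|\ip{\by_i}{\bx}|^2$. With \emph{ML weights}, it is
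\begin{equation}\label{eq:ml}
\Phi_k(\bx)=\frac{\sum_i|\ip{\by_i}{\bx}|^2}{\nu_k+\|\bx\|^2}-D\sigma_h^2\nu_k\log(\nu_k+\|\bx\|^2),
\qquad \nu_k=\frac{\sigma_v^2}{\sigma_h^2}+\frac{K-k}{N}.
\end{equation}
Up to an additive constant, this is the metric $\beta\sum_i|\ip{\by_i}{\bx}|^2-D\gamma$ of \cite{KSK} multiplied by the effective noise variance $\sigma_h^2\nu_k$. The form \eqref{eq:ml} is continuous at $\sigma_v=0$, including for $k=K$. We measure the depth of the fade by
\[
\eta=\frac{D\sigma_h^2}{N\|\bh\|^2}.
\]

Parallel-MLMP (P-MLMP) runs MLMP from each of the $P$ best first columns. Among the resulting codewords, it returns the one that maximises $\Phi_K$.

Modified Block-OMP (MBOMP) uses successive cancellation. It removes from each $\by_i$ its projection on $\bt$, and adds the admissible column with the largest total squared correlation with the residuals.

To treat wider searches together with P-MLMP, fix a metric and an integer $b\geq1$. We call the transmitted message \emph{$b$-reachable} if its columns have an ordering $\bu_1,\dots,\bu_K$ with the following property. For every $k>b$, at $\bt=\bu_1+\dots+\bu_{k-1}$, fewer than $b$ admissible columns have a strictly larger metric than $\bu_k$.

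A message that is not $b$-reachable is missed by MLMP and by P-MLMP for every $P$. It is also missed by a beam search of width $b$. It is missed even by a tree search, in the manner of \cite{KWS}, that tries all choices of the first $b$ columns and then follows the $b$ best extensions of every path.

\section{Recovery threshold of MLMP}\label{sec:thr}
Throughout this section, $\sigma_v=0$ and $\bh\neq\mbf 0$. Define
\[
\Delta(\kappa)=(1-\kappa)\sqrt{1-\kappa^2}-\kappa .
\]
This function is strictly decreasing on $[0,1]$. On this interval, $\Delta(\kappa)=0$ is equivalent to $(\kappa^2-\kappa+1)^2=2(1-\kappa)^2$. Its root is $r_\star/2$, where
\[
r_\star=1-\sqrt2+\sqrt{2\sqrt2-1}.
\]

\subsection{Performance guarantees}
\begin{theorem}\label{thm:ach}
Consider any SPARC with load $r<1$.
\begin{enumerate}
\item[(a)] MLMP with fixed weights recovers every message if $r<r_\star$.
\item[(b)] There is an absolute constant $C$ such that MLMP with ML weights recovers every message if $\Delta(\kappa)>C\kappa(1/K+\eta)$.
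\item[(c)] MBOMP recovers every message.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

When $r<1$, the active columns are linearly independent by \eqref{eq:gram}, so $N\geq K$. For fixed $\bh$, it follows that $\eta\to0$ as $K\to\infty$. Part (b) therefore covers every fixed load below $r_\star$ once $K$ is large.

\subsection{Matching counterexamples}
The formula for $\Delta$ describes the worst case. The accumulated correlation can turn through the angle $\arcsin\kappa$. An active column with correlation $1-\kappa$ then increases its modulus by only about $(1-\kappa)\sqrt{1-\kappa^2}$, whereas an inactive column can increase it by $\kappa$. The next theorem shows that a single dictionary can force this situation on almost all its messages.

\begin{theorem}\label{thm:conv}
For every $r_0\in(r_\star,1)$, there is $\delta>0$ with the following property. Let $K\geq\delta^{-3}$ and $b=\lceil\delta^2K\rceil$. Use either fixed weights, or ML weights with $\eta\leq\delta$.
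\begin{enumerate}
\item[(a)] For every $r\in[r_0,1)$, there is a SPARC with load $r$, $N=L=2K$ and two columns per section, in which the fraction of $b$-reachable messages is at most $e^{-b}$.
\item[(b)] Let $Q\equiv1\pmod4$ be a prime power with $r_0\leq2K/(Q+1)<1$, and let $N=Q^2$. The bases of \eqref{eq:odd} can be multiplied by unit scalars and grouped into $K$ sections so that some message is not $b$-reachable. This code has load $2K/(Q+1)$.
\end{enumerate}
The codes do not depend on $\bh$ or on the choice of weights.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Theorems~\ref{thm:ach} and~\ref{thm:conv} and Lemma~\ref{lem:basic} show that the threshold is $r_\star$ for successive combining and $1$ for successive cancellation. The failure of \cite[Theorem~1]{KSK} already occurs with three sections.

\begin{proposition}\label{prop:small}
For every $K\geq3$, there is a SPARC with $r<1$ on which MLMP with fixed weights chooses an inactive column in its second iteration.
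\end{proposition}
\begin{proof}
Take active columns $\bu_1,\dots,\bu_K$ and one more column $\ba$ in the section of $\bu_2$. In \eqref{eq:gram}, put $F_{\bu_l\bu_1}=-e^{j\epsilon}$ and $F_{\bu_l\bu_{l'}}=-1$ for $l,l'\geq2$. Put $F_{\bu_l\ba}=e^{j\phi}$ for all $l$. For $\kappa\leq1/2$, this is a positive definite Gram matrix, because $\kappa(K+1)/K<1$.

First let $\kappa=1/2$. With $\tau=1/K$ and $z=1-e^{j\epsilon}$,
\[
2w_{\bu_1}=1+(1-\tau)z,\qquad 2w_{\bu_l}=1+\tau\bar z\quad(l\geq2),\qquad 2w_\ba=e^{j\phi}.
\]
Choose $\phi=\arg w_{\bu_1}$. For real $x$, we have $|1+xz|^2=1+x(1+x)|z|^2$. Hence, for small $\epsilon>0$, the first iteration selects $\bu_1$. In the second iteration,
\begin{align*}
2|w_{\bu_1}+w_\ba|&=2+\tfrac12(1-\tau)(2-\tau)\epsilon^2+O(\epsilon^4),\\
2|w_{\bu_1}+w_{\bu_l}|&=2+\tfrac12\epsilon^2+\tfrac14(1-2\tau)^2\epsilon^2+O(\epsilon^4).
\end{align*}
The difference is $\frac14(1-2\tau-2\tau^2)\epsilon^2+O(\epsilon^4)$, which is positive for $K\geq3$ and small $\epsilon$. All these comparisons are strict, so they persist with the same $F$ when $\kappa$ is slightly below $1/2$. The sections can be filled to equal sizes with columns orthogonal to all the others.
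\end{proof}

\subsection{Dictionaries for which the original guarantee holds}
Restricting the phases of the inner products restores the guarantee.

\begin{theorem}\label{thm:z4}
MLMP with fixed weights recovers every message in each of the following cases.
\begin{enumerate}
\item[(a)] Every inner product between columns is real or purely imaginary, and $r<1$.
\item[(b)] The dictionary is \eqref{eq:even} with $m$ odd, and $K<\frac{3-\sqrt5}{2}(1+\sqrt{2N})$.
\end{enumerate}
In particular, it does so for \eqref{eq:even} whenever $N\geq16$ and $K\leq(1+\sqrt N)/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:z4}.
\end{proof}

\section{Error floor of MLMP with ML weights}\label{sec:floor}
The ML weights have a second limitation, which is present at arbitrarily small loads. They estimate the power of the undetected columns from the average channel gain. For $k<K$, the logarithmic term in \eqref{eq:ml} therefore survives as $\sigma_v\to0$. In a deep fade, this term dominates and the decoder selects extensions of least norm.

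\begin{theorem}\label{thm:floor}
Use the dictionary \eqref{eq:even}, with $3\leq K\leq\sqrt N/2$ and each section a union of whole bases. Let the message be uniform, and let $P_e$ be the BLER of P-MLMP with ML weights, for any $P\geq1$. Then
\begin{equation}\label{eq:floor}
c_D\,(K^2N^{3/2})^{-D}\leq\liminf_{\sigma_v\to0}P_e\leq\limsup_{\sigma_v\to0}P_e\leq C_{K,D}\,N^{-3D/2},
\end{equation}
where the positive constants depend only on their subscripts. On the same code, MLMP with fixed weights has BLER $O((\sigma_v^2/\sigma_h^2)^D)$, with a constant depending on the code and on $D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:floor}.
\end{proof}

The assumption on the sections holds when the columns are listed basis by basis and cut into consecutive sections whose sizes are powers of two, each at least $N$. For these codes, MLMP with ML weights has diversity order zero. The floor is caused by the decoder and not by the code, since fixed weights remove it.

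\section{Conclusion}\label{sec:con}
We determined the worst-case coherence threshold of successive combining. It is $r_\star$ times that of successive cancellation, and parallel paths do not raise it. We recovered the original guarantee for the standard MUB dictionaries of power-of-two length, and showed that ML weights produce an error floor on them. We have not determined the exact threshold for each finite $K$, or the dependence of the floor on $K$. Our counterexamples concern searches that only add columns, so they do not cover the replacement stage proposed in \cite{SKK}.

\appendices

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}
We use the scaling \eqref{eq:gram}, with $\kappa<1/2$. By Lemma~\ref{lem:basic}, the first iteration of each decoder is correct. Suppose that $\bt$ is a sum of $k$ active columns, where $1\leq k<K$. We show that some remaining active column strictly beats every inactive admissible column.

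Put $\be=\bs-\bt$ and
\[
\tau=\frac kK,\qquad T=\|\bt\|^2,\qquad Z=\ip{\bs}{\bt}=|Z|e^{j\theta},\qquad
\xi=\frac{\ip{\be}{\bt}}{T},\qquad \kappa_k=\frac{(1-\tau)\kappa}{1-\tau\kappa}\leq\kappa .
\]
By \eqref{eq:gram} and \eqref{eq:w},
\[
T\geq k(1-\tau\kappa),\qquad |\ip{\be}{\bt}|\leq k(1-\tau)\kappa,\qquad k/2\leq\Re Z\leq|Z|\leq3k/2 .
\]
Thus $Z=T(1+\xi)$ with $|\xi|\leq\kappa_k$, which gives
\begin{equation}\label{eq:angle}
\cos\theta\geq\sqrt{1-\kappa_k^2}.
\end{equation}

For admissible $\ba$, split $w_\ba=p_\ba+q_\ba$, where $p_\ba=\ip{\bt}{\ba}$ and $q_\ba=\ip{\be}{\ba}$. Then $|p_\ba|\leq\tau\kappa$ and $|q_\ba|\leq3/2$. If $\ba$ is inactive, $|q_\ba|\leq(1-\tau)\kappa$.

Let $p_0$ and $q_0$ be the averages of $p_\bu$ and $q_\bu$ over the $K-k$ remaining active columns $\bu$. The key point is that both
\[
q_0=\frac{\|\be\|^2}{K-k}\geq1-(1-\tau)\kappa
\qquad\text{and}\qquad
\xi p_0=\frac{|\ip{\be}{\bt}|^2}{T(K-k)}
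\]
are real. Since $(1-\tau)\kappa+\kappa_k\tau\kappa=\kappa_k$, every inactive admissible $\ba$ satisfies
\begin{equation}\label{eq:resid}
q_0-\xi p_0\geq1-\kappa_k,\qquad |q_\ba|+|\xi p_\ba|\leq\kappa_k .
\end{equation}

\subsection{Proof of (c)}
The residual at antenna $i$ is a common positive multiple of $h_i(\be-\xi\bt)$. Hence MBOMP maximises $|q_\ba-\xi p_\ba|$. By \eqref{eq:resid}, this is at least $1-\kappa_k>1/2$ for some active column, and at most $\kappa_k<1/2$ for every inactive one.

\subsection{Proof of (a)}
The decoder maximises $|Z+w_\ba|$. This is at most $|Z|+\kappa$ for an inactive column. Its average over the remaining active columns is at least
\[
|Z|+\Re[e^{-j\theta}(q_0+p_0)]\geq|Z|+q_0\cos\theta-\tau\kappa .
\]
It therefore suffices to prove
\begin{equation}\label{eq:margin}
q_0\cos\theta-\tau\kappa-\kappa\geq\Delta(\kappa).
\end{equation}
Since $(1-\tau\kappa)^2\geq1-\tau$, we have $\kappa_k^2\leq(1-\tau)\kappa^2$. Convexity of $x\mapsto1-\sqrt{1-x}$ and \eqref{eq:angle} give
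\[
1-\cos\theta\leq(1-\tau)\bigl(1-\sqrt{1-\kappa^2}\bigr).
\]
Also, $1-\kappa+\tau\kappa\leq(1-\kappa)(1+\tau)$. Hence
\begin{align*}
q_0\cos\theta-\tau\kappa
&\geq1-\kappa-(1-\kappa+\tau\kappa)(1-\cos\theta)\\
&\geq1-\kappa-(1-\kappa)(1-\tau^2)\bigl(1-\sqrt{1-\kappa^2}\bigr)
\geq(1-\kappa)\sqrt{1-\kappa^2}.
\end{align*}
This proves \eqref{eq:margin}.

\subsection{Proof of (b)}
For $\lambda\in[0,1]$, define
\begin{equation}\label{eq:g}
g_\lambda(\ba)=|Z+q_\ba|-|Z|+\Re\bigl[(e^{-j\theta}-\lambda|Z|/T)\,p_\ba\bigr].
\end{equation}

\begin{lemma}\label{lem:lin}
There is an absolute constant $C$ with the following property. At the partial codeword $\bt$, there is $\lambda\in[0,1]$ such that, for all admissible $\bu,\ba$ with $\bu$ active and
\[
|g_\lambda(\bu)-g_\lambda(\ba)|>C\kappa(1/K+\eta),
\]
the ML-weight metric strictly prefers the column with the larger $g_\lambda$. For fixed weights, the same holds with $\lambda=0$ and with $\eta$ replaced by $0$.
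\end{lemma}
\begin{proof}
First,
\begin{equation}\label{eq:lin}
|Z+w_\ba|=|Z+q_\ba|+\Re(e^{-j\theta}p_\ba)+O(|p_\ba|/k).
\end{equation}
For $k\leq10$, this follows from the triangle inequality. For $k>10$, the segment from $Z+q_\ba$ to $Z+w_\ba$ stays within distance $2$ of $Z$, so the gradient of the modulus on it is $e^{j\theta}+O(1/k)$. As $|p_\ba|/k\leq\kappa/K$, \eqref{eq:lin} settles the case of fixed weights.

For ML weights, let $\nu=\nu_{k+1}/(1+\mu)\leq K/N$. Put
\[
n=\nu+T+\|\ba\|^2,\qquad x_\ba=\frac{2\Re p_\ba}{n},\qquad M(\ba)=\frac{|Z+w_\ba|}{\sqrt{1+x_\ba}} .
\]
The number $n$ does not depend on $\ba$, and $n\geq k/2+3/4$. Hence $|x_\ba|\leq4/5$ and $x_\ba=O(|p_\ba|/k)$. Up to a positive factor and an additive constant, both independent of $\ba$, the metric \eqref{eq:ml} equals
\begin{equation}\label{eq:M}
M(\ba)^2-n\,\eta N\nu\log(1+x_\ba)=M(\ba)^2+O(k\kappa\eta).
\end{equation}
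Expanding $(1+x_\ba)^{-1/2}$ and using \eqref{eq:lin}, we obtain
\[
M(\ba)=|Z+w_\ba|-\frac{|Z|}{n}\Re p_\ba+O(|p_\ba|/k)=|Z|+g_\lambda(\ba)+O(\kappa/K),
\]
with $\lambda=T/n$. For active $\bu$, we have $\Re(Z+w_\bu)\geq(k+1)/2$, so $M(\bu)\geq k/3$. Therefore
\[
|M(\bu)^2-M(\ba)^2|\geq\frac k3\,|M(\bu)-M(\ba)|.
\]
For large enough $C$, the differences in $M$ and in $g_\lambda$ have the same sign, and the difference in $M^2$ exceeds the error in \eqref{eq:M}.
\end{proof}

Fix an inactive admissible $\ba$. The average of $g_\lambda(\bu)-g_\lambda(\ba)$ over the remaining active columns is at least
\[
G(\lambda)=q_0\cos\theta-|q_\ba|+\Re\bigl[(e^{-j\theta}-\lambda|Z|/T)(p_0-p_\ba)\bigr].
\]
By \eqref{eq:margin}, $G(0)\geq q_0\cos\theta-(1-\tau)\kappa-2\tau\kappa\geq\Delta(\kappa)$. Since $e^{-j\theta}-|Z|/T=-e^{-j\theta}\xi$, \eqref{eq:angle} and \eqref{eq:resid} give
\[
G(1)\geq(q_0-\xi p_0)\cos\theta-|q_\ba|-|\xi p_\ba|\geq\Delta(\kappa_k)\geq\Delta(\kappa).
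\]
The function $G$ is affine, so $G(\lambda)\geq\Delta(\kappa)$ on $[0,1]$. Lemma~\ref{lem:lin} now proves (b). \hfill$\square$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\subsection{The code}
Let $\mu=r/(2K-r)$. Since $r<1$, there are unit vectors $\mbf z_1,\dots,\mbf z_{2K}\in\mathbb C^{2K}$ with pairwise inner products $-\mu$. Put $\theta_0=\arcsin\kappa$ and $\ell=\lceil\delta K\rceil$.

Each column $\ba$ is a different one of these vectors, multiplied by a phase $\omega_\ba$. There are three types:
\[
\text{\emph{plain}: }\omega_\ba=1,\qquad
\text{\emph{drift}: }\omega_\ba=je^{-j\theta_0},\qquad
\text{\emph{trap}: }\omega_\ba=-e^{-j\theta_0}.
\]
The first $\ell$ sections contain two drift columns each. The next $8b$ sections contain one plain column and one trap each. All other sections contain two plain columns. Since $K\geq\delta^{-3}$, each of $1/b$, $b/\ell$ and $\ell/K$ is $O(\delta)$. For small $\delta$, we have $\ell+9b<K$.

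For every message, the average phase $K^{-1}\sum\omega_\bu$ of the active columns is $1+O(\delta)$. In the scaling \eqref{eq:gram}, $F_{\ba\ba'}=-\omega_\ba\overline{\omega_{\ba'}}$. Hence $w_\ba=1_{\{\ba\text{ active}\}}-\kappa\overline{\omega_\ba}+O(\delta)$. Using $1+j\kappa e^{j\theta_0}=e^{j\theta_0}\cos\theta_0$, we get
\begin{equation}\label{eq:types}
w_\ba=O(\delta)+
\begin{cases}
1-\kappa,&\ba\text{ an active plain column},\\
e^{j\theta_0}\cos\theta_0,&\ba\text{ an active drift column},\\
1+\kappa e^{j\theta_0},&\ba\text{ an active trap},\\
\kappa e^{j\theta_0},&\ba\text{ an inactive trap}.
\end{cases}
\end{equation}

\subsection{Proof of (a)}
By Hoeffding's inequality, all but a fraction $e^{-b}$ of the messages leave at least $2b$ of the $8b$ traps inactive. Fix such a message and any ordering $\bu_1,\dots,\bu_K$ of its columns. We show that this ordering violates the definition of $b$-reachability.

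Let $k\geq b$ be the least index for which $\bu_{k+1}$ is plain. It exists because more than $b$ active columns are plain. The partial codeword $\bt=\bu_1+\dots+\bu_k$ contains at most $b$ plain columns, $8b$ traps and $\ell$ drift columns. Hence $1/k$ and $\tau=k/K$ are $O(\delta)$.

We use the notation of Appendix~\ref{app:ach}. From \eqref{eq:g} and the inequality
\[
0\leq|Z+q|-|Z|-\Re(e^{-j\theta}q)\leq\frac{|q|^2}{2|Z|},
\]
we obtain $g_\lambda(\ba)=\Re(e^{-j\theta}w_\ba)+O(\delta)$ for every admissible $\ba$ and every $\lambda\in[0,1]$. The tolerance in Lemma~\ref{lem:lin} is also $O(\delta)$.

\emph{Case 1: at least $b$ active drift columns remain.} The three main terms for active columns in \eqref{eq:types} have arguments in $[0,\theta_0]$ and real parts at least $1/2$. So $\theta$ is within $O(\delta)$ of $[0,\theta_0]$. Each remaining active drift column $\ba$ thus satisfies
\[
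g_\lambda(\ba)-g_\lambda(\bu_{k+1})\geq\cos^2\theta_0-(1-\kappa)-O(\delta)=\kappa(1-\kappa)-O(\delta).
\]

\emph{Case 2: fewer than $b$ active drift columns remain.} Now $Z=\ell\,(e^{j\theta_0}\cos\theta_0+O(\delta))$, so $\theta=\theta_0+O(\delta)$. The section of an inactive trap has been used only if its plain column is in $\bt$. At least $2b-b=b$ inactive traps are therefore admissible. Each such trap $\ba$ satisfies
\[
g_\lambda(\ba)-g_\lambda(\bu_{k+1})=\kappa-(1-\kappa)\cos\theta_0+O(\delta)\geq-\Delta(r_0/2)-O(\delta).
\]

We have $\kappa(1-\kappa)>1/5$ and $-\Delta(r_0/2)>0$. Choose $\delta$ small in terms of $r_0$. In both cases, Lemma~\ref{lem:lin} gives $b$ admissible columns whose metric strictly exceeds that of $\bu_{k+1}$. This proves (a).

The argument used $N$ only through $\eta\leq\delta$. It also remains valid if columns are added to the sections without increasing the coherence, since the same $b$ competitors are still present.

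\subsection{Proof of (b)}
We locate the simplex inside \eqref{eq:odd}. Every element of $\mathbb F_Q$ is a square in $\mathbb F_N$. Hence $\Gamma=\sum_{x\in\mathbb F_N}\psi(\rho x^2)$ has the same value for all nonzero $\rho\in\mathbb F_Q$. Summing over all $\rho\in\mathbb F_Q$ gives
\[
N+(Q-1)\Gamma=Q\,\bigl|\{x\in\mathbb F_N:\ x^2+x^{2Q}=0\}\bigr|.
\]
For a nonzero solution $x$, the element $x^{Q-1}$ would have order $4$. Its order divides $Q+1\equiv2\pmod4$, which is impossible. So the right-hand side is $Q$, and $\Gamma=-Q$.

The $Q$ columns $\ba_{\rho,0}$ with $\rho\in\mathbb F_Q$ therefore have pairwise inner products $-1/Q=-\mu$, and they lie in different bases. Since $2K\leq Q$, we may take $2K$ of them as the vectors $\mbf z_l$. Multiply the whole basis of each $\mbf z_l$ by the prescribed phase, and put that basis in the prescribed section. Distribute the other bases arbitrarily. The messages considered in (a) are still not $b$-reachable. \hfill$\square$

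\section{Proof of Theorem \ref{thm:z4}}\label{app:z4}
As before, suppose that $\bt$ is a sum of $k$ active columns, and let $Z=\ip{\bs}{\bt}$ and $\tau=k/K$.

(a) The first iteration is correct by Lemma~\ref{lem:basic}, so let $k\geq1$. Let $\Omega$ be the convex hull of $\{\pm1,\pm j\}$. By \eqref{eq:gram}, $w_\bu\in1+\kappa\Omega$ for active $\bu$, and $w_\ba\in\kappa\Omega$ for inactive $\ba$. Also $Z\in k(1+\kappa\Omega)$, so $|\Im Z|\leq\Re Z$. The maximum of $|Z+w|$ over $w\in\kappa\Omega$ is attained at a vertex, and hence at $w=\kappa$. Let $\phi=\arg(Z+\kappa)\in[-\pi/4,\pi/4]$. Every remaining active column satisfies
\[
|Z+w_\bu|\geq\Re(e^{-j\phi}Z)+(1-\kappa)\cos\phi>\Re(e^{-j\phi}Z)+\kappa\cos\phi=|Z+\kappa|.
\]

(b) Rescale the columns by $\sqrt{1+\mu'}$ instead. By \eqref{eq:alph}, the Gram matrix has the form \eqref{eq:gram} with $\kappa$ replaced by
\[
\kappa'=\frac{K}{1+\sqrt{2N}}<\frac{3-\sqrt5}{2},
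\]
and with $|F_{\ba\ba'}|\leq1$ replaced by $|\Re F_{\ba\ba'}|,|\Im F_{\ba\ba'}|\leq1$. Let $k\geq0$, $X=\Re Z$ and $Y=|\Im Z|$. Let $w_0$ be the average of $w_\bu$ over the remaining active columns. Since $\|\bt\|^2$ and $\|\bs-\bt\|^2$ are real,
\[
X\geq k(1-\kappa'),\qquad Y\leq k(1-\tau)\kappa',\qquad \Re w_0\geq1-\kappa',\qquad |\Im w_0|\leq\tau\kappa'.
\]
For inactive $\ba$, we have $|Z+w_\ba|^2\leq(X+\kappa')^2+(Y+\kappa')^2$. Therefore
\begin{align*}
|Z+w_0|^2-|Z+w_\ba|^2
&\geq(1-2\kappa')(2X+1)-2(1+\tau)\kappa'Y-\kappa'^2\\
&\geq2k(1-3\kappa'+\kappa'^2)+(1-2\kappa'-\kappa'^2)>0 .
\end{align*}
By convexity, some remaining active $\bu$ has $|Z+w_\bu|\geq|Z+w_0|$. This proves (b).

For even $m$, the integer $1+\sqrt N$ is odd. So $K\leq(1+\sqrt N)/2$ implies $r<1$, and (a) applies by \eqref{eq:alph}. For odd $m\geq5$, the bound in (b) exceeds $(1+\sqrt N)/2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:floor}}\label{app:floor}
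In this appendix, the columns have unit norm. The hypotheses imply $N\geq64$ and $\mu\leq1/(2K)$.

\begin{lemma}\label{lem:mom}
Let $\bt$ be a sum of $k$ columns from distinct bases of \eqref{eq:even}, where $1\leq k<K$. Let $\bu$ be uniform on a further basis, and put $R=\Re\ip{\bt}{\bu}/\mu'$. Then $R$ is an integer in $[-k,k]$, and
\[
\E R=\frac{k}{N\mu'}\in(0,1),\qquad \E R^2\geq k\left(\tfrac12-(k-1)\mu\right)\geq\frac kK .
\]
Moreover, $\Pr(R\geq1)\geq1/(2K^2)$ and $\min R\leq0$. If $k=1$, then $\min R=-1$.
\end{lemma}
\begin{proof}
The range of $R$ follows from \eqref{eq:alph}. The columns of any one basis sum to $\sqrt N$ times the coordinate vector at $\bx=\mbf0$, and $\bt(\mbf0)=k/\sqrt N$. This gives the mean.

Let $\mbf B$ label the basis of $\bu$. Put $\chi(\bx)=j^{\bx^T\mbf B\bx}$ and $f_\ba=\ba\bar\chi$, with products taken entrywise. As a function of $\bu$, $\ip{\ba}{\bu}$ is the orthonormal Walsh transform of $f_\ba$. This transform is a real matrix, so
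\[
\sum_\bu\Re\ip{\ba}{\bu}\,\Re\ip{\ba'}{\bu}
=\sum_\bx\Re f_\ba(\bx)\,\Re f_{\ba'}(\bx)
=\tfrac12\Re\bigl[\ip{\ba}{\ba'}+\ip{\ba}{\overline{\ba'}\chi^2}\bigr].
\]
For any symmetric integer matrix $\mbf B'$, the function $(-1)^{\bx^T\mbf B'\bx}$ is a Walsh character. Hence $\overline{\ba'}\chi^2$ is a column of the basis containing $\ba'$. The last display is thus at least $1/2$ if $\ba=\ba'$, and at least $-\mu$ if the two bases differ. Sum over the ordered pairs of columns in $\bt$ and use $N\mu'^2\leq1$. This gives the second moment.

Since $\E R>0$ and $|R|\leq k$,
\[
\Pr(R\geq1)\geq\frac{\E|R|}{2k}\geq\frac{\E R^2}{2k^2}\geq\frac1{2K^2}.
\]
Since $\E R<1$, we have $\min R\leq0$. Finally, if $k=1$ and $R$ never equals $-1$, then $1/2\leq\E R^2=\E R\leq\sqrt{2/N}$. This contradicts $N\geq64$.
\end{proof}

Call a message \emph{norm-minimising} if its columns have an ordering in which, for $2\leq k\leq K-1$, the $k$th column minimises $\|\bt+\ba\|$ over the admissible $\ba$. Here $\bt$ is the sum of the preceding columns.

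\begin{lemma}\label{lem:frac}
There is an absolute constant $c_0>0$ such that at least a fraction $c_0$ of the messages are not norm-minimising.
\end{lemma}
\begin{proof}
Let $\bu_l$ be the active column of section $l$. Put
\[
R_{ll'}=\frac{\Re\ip{\bu_l}{\bu_{l'}}}{\mu'},\qquad W=\sum_{l<l'}R_{ll'},\qquad R_l=\sum_{l'\neq l}R_{ll'}.
\]
Suppose that the message is norm-minimising, and that section $l$ comes last in the ordering. Then $W-R_l$ is the sum of the minimal values of $\Re\ip{\bt}{\ba}/\mu'$ in iterations $2,\dots,K-1$. By Lemma~\ref{lem:mom}, the first of these values is $-1$ and the others are at most $0$. So $W<R_l$. It therefore suffices to bound $\Pr(W\geq\max_lR_l)$ from below.

Reveal the columns one at a time. By Lemma~\ref{lem:mom}, with probability at least $(2K^2)^{-(K-1)}$, every column after the first adds at least $1$ to $W$. In that event, $W\geq K-1\geq\max_lR_l$. This settles any bounded range of $K$, uniformly in $N$.

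For large $K$, let $W'=W-\E W\leq W$. By Lemma~\ref{lem:mom}, each centred term $R_{ll'}-1/(N\mu')$ has mean zero given either of its two columns. It has modulus at most $2$ and variance at least $1/2-2/N\geq1/4$. These terms are uncorrelated, so $\E W'^2=\Theta(K^2)$. A product of four of them has mean zero unless every section index in it occurs at least twice. Hence $\E W'^4=O(K^4)$. By H\"older's inequality,
\[
\E\max(W',0)=\tfrac12\E|W'|\geq\frac{(\E W'^2)^{3/2}}{2(\E W'^4)^{1/2}}\geq2c_1K
\]
for an absolute $c_1>0$. The Paley--Zygmund inequality gives $\Pr(W\geq c_1K)\geq c_2$ for an absolute $c_2>0$.

Given $\bu_l$, the variable $R_l$ is a sum of $K-1$ independent terms in $[-1,1]$, with total mean less than $1$. By Hoeffding's inequality and a union bound, $\Pr(\max_lR_l>c_1K)\to0$ as $K\to\infty$, uniformly in $N$. This completes the proof.
\end{proof}

\emph{Lower bound.} Let $\sigma_v^2\leq\sigma_h^2/N$ and $2\leq k\leq K-1$. Then $1/N\leq\nu_k\leq K/N$. Every candidate $\bx=\bt+\ba$ has $\|\bx\|^2\leq K+K^2\mu\leq3K/2$, so $\nu_k+\|\bx\|^2\leq2K$.

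By \eqref{eq:alph}, two candidates of different norms have squared norms differing by at least $2\mu'$. Their logarithmic terms in \eqref{eq:ml} then differ by at least $D\sigma_h^2\mu'/(NK)$. The first term of \eqref{eq:ml} lies in $[0,\sum_i\|\by_i\|^2]$. Thus, if
\begin{equation}\label{eq:fade}
\sum_i\|\by_i\|^2<\frac{D\sigma_h^2\mu'}{NK},
\end{equation}
every path selects an extension of least norm in iterations $2,\dots,K-1$. In that event, no path finds a message that is not norm-minimising.

As $\sigma_v\to0$, the left-hand side of \eqref{eq:fade} tends in probability to $\|\bh\|^2\|\bs\|^2\leq2K\|\bh\|^2$. The message is independent of $\bh$, so Lemma~\ref{lem:frac} gives
\[
\liminf_{\sigma_v\to0}P_e\geq c_0\Pr\left(\frac{\|\bh\|^2}{\sigma_h^2}<\frac{D\mu'}{2K^2N}\right).
\]
The variable $\|\bh\|^2/\sigma_h^2$ has the $\mathrm{Gamma}(D,1)$ distribution, so
\begin{equation}\label{eq:gamma}
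e^{-x}\frac{x^D}{D!}\leq\Pr\left(\frac{\|\bh\|^2}{\sigma_h^2}\leq x\right)\leq\frac{x^D}{D!}.
\end{equation}
Together with $(2N)^{-1/2}\leq\mu'\leq1$, this proves the lower bound in \eqref{eq:floor}.

\emph{Upper bound.} Fix $K$. Since $\kappa\leq K/\sqrt N$, we have $\Delta(\kappa)-C\kappa/K\geq1/2$ for large $N$. The condition in Theorem~\ref{thm:ach}(b) then holds whenever
\[
\|\bh\|^2/\sigma_h^2>2CKDN^{-3/2}.
\]
For such $\bh$ and $\sigma_v=0$, the first path finds the transmitted message. By Lemma~\ref{lem:basic} and the Cauchy--Schwarz inequality, this message is the unique maximiser of $\Phi_K$. The finitely many comparisons that exclude an error are strict, and the metrics are continuous. So the conditional error probability tends to zero with $\sigma_v$. Dominated convergence and \eqref{eq:gamma} give the upper bound for large $N$. The remaining values of $N$ are absorbed in $C_{K,D}$.

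\emph{Fixed weights.} Theorem~\ref{thm:z4} applies, and the comparisons in its proof are strict. The metric is homogeneous in the observations, and its noiseless value depends on $\bh$ only through $\|\bh\|$. Hence there is $\epsilon>0$, depending only on the code, such that decoding is correct whenever $\sum_i\|\mbf v_i\|^2<\epsilon\|\bh\|^2$. By \eqref{eq:gamma}, the BLER is at most
\[
\frac{1}{D!}\,\E\left[\left(\frac{\sum_i\|\mbf v_i\|^2}{\epsilon\sigma_h^2}\right)^{D}\right],
\]
which is a constant multiple of $(\sigma_v^2/\sigma_h^2)^D$. \hfill$\square$

\end{document}
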